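# Independent Gaussian Sensing Matrices Asymptotically Dominate a Common Matrix for Jointly Sparse Signals With Independent Amplitudes

Claude

*Autonomous unpublished manuscript*

*Abstract*—We compare two ways of sampling $S$ jointly $K$ sparse vectors of dimension $N$: by one random matrix with $M$ rows (MMV), or by $S$ independent random matrices (JSM-2). Suppose that the matrices and the noise are Gaussian, the vectors are independent given their support, and $\log(2S)+\log\log\big(2\binom NK\big)=o(M)$. We prove that the optimal failure probability of JSM-2 with $(1+o(1))M$ rows is at most that of MMV with $M$ rows, plus $o(1)$. This holds uniformly over the sparsity, the noise level, the support prior and the amplitude distributions. For any ensemble with i.i.d. rows, we prove an exact inequality between the equivocations when the numbers of rows are Poisson. For Gaussian matrices and any permutation invariant class of deterministic signals, we convert a reliable MMV decoder into a reliable JSM-2 decoder. If $\log(2S)=o(M)$, it needs $(1+o(1))M$ rows when $K=N^{o(1)}$ and $K=o(M)$, and $8(M+K)$ rows whenever $K\le N/2$. An example with dependent amplitudes shows that an overhead of order $K$ can be necessary.

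*Index Terms*—compressed sensing, support set reconstruction, joint sparsity model–2, multiple measurement vectors, comparison of experiments.

## I. INTRODUCTION

Compressed sensing [1] acquires a sparse vector through fewer linear measurements than its dimension. In sensor networks and magnetic resonance imaging (MRI), one acquires several vectors $\mathbf x^1,\dots,\mathbf x^S\in\mathbb R^N$ with a common support set $\mathcal I$ of size $K$. Sensor $s$ observes

$$\mathbf y^s=\mathbf F^s\mathbf x^s+\mathbf n^s\in\mathbb R^M, \tag{1}$$

where the noise entries are independent and identically distributed (i.i.d.) $\mathcal N(0,\sigma^2)$. In the *multiple measurement vectors model* (MMV) [2], all the $\mathbf F^s$ are the same random matrix. In *joint sparsity model-2* (JSM-2) [3], they are independent. We ask which model needs fewer measurements to reconstruct $\mathcal I$.

### A. Information-theoretic Works for MMV and JSM-2

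For MMV, Tang and Nehorai [4] bounded the failure probability for Gaussian amplitudes, and Jin and Rao [5] found the sharp threshold on $M$ for a fixed amplitude matrix. For JSM-2, Reeves and Gastpar [6] studied approximate reconstruction. Park, Yu and Lee [7] gave necessary and sufficient conditions for exact reconstruction of deterministic signals. Ramesh, Murthy and Tyagi [8], [9] found the order of $S$ in a range where $M<K$.

### B. Works Comparing the Two Models

Heckel and Bölcskei [10] showed that different matrices can improve the performance of recovery algorithms. Ziniel and Schniter [11] studied the effect of varying the matrix by simulation. The replica analysis of Zhu, Baron and Krzakala [12] predicts equal mean square errors in the two models for Bernoulli–Gaussian signals and fixed $S$. Park *et al.* [7] argued that a common matrix produces correlated measurements. They supported this by comparing their sufficient condition with that of [5] in two scenarios.

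### C. Motivation of This Paper

These comparisons evaluate each model separately, so they apply only where both can be solved. A comparison of two sufficient conditions also does not show that either model is better. One would like a direct inequality between the models.

Such an inequality cannot follow from a general principle that diversity helps. Kireeva and Mourrat [13] showed that repeating a non-Gaussian channel can be more informative than mixing two different channels. Moreover, a common matrix lets the decoder measure $\mathbf x^1-\mathbf x^2$ and so cancel interference, which independent matrices do not allow.

### D. Contributions of This Paper

First, for any ensemble with i.i.d. rows and Poisson numbers of rows, Theorem 1 shows that JSM-2 leaves no more uncertainty about the support than MMV, provided that the vectors are independent given the support. It also gives an exact formula for the difference.

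Second, Theorem 2, our main result, concerns Gaussian matrices and noise under the same independence assumption. If $\log(2S)+\log\log\big(2\binom NK\big)\le c(\delta)M$, the optimal failure probabilities satisfy

$$p_{\text{JSM-2}}\big(\lfloor(1+\delta)M\rfloor\big)\le p_{\text{MMV}}(M)+\delta .$$

The constant $c(\delta)>0$ depends only on $\delta$. The theorem therefore covers linear and sublinear sparsity, $M<K$, structured supports and every noise level.

Third, Theorem 3 treats Gaussian matrices and unknown deterministic signals, as in [7]. It uses an arbitrary MMV decoder as a subroutine for JSM-2, at an explicit cost in measurements.

Last, Propositions 1–3 show that the conclusion of Theorem 2 can fail when any one of its three assumptions is removed. All our decoders are information-theoretic, and we make no claim about their running time.

## II. NOTATIONS, SYSTEM MODEL AND ROW PROJECTIONS

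### A. Notations

The symbols $\mathbb P$, $\mathbb E$, $H$ and $\mathbb I$ denote probability, expectation, entropy and mutual information. Logarithms are natural. The standard Gaussian distribution function and density are $\Phi$ and $\varphi$.

For $Z=(Z^1,\dots,Z^S)$, let $Z^{-s}$ be $Z$ without $Z^s$. The *total correlation* of $Z$ given $V$ is

$$\mathrm{TC}(Z|V):=\mathbb E\,D\Big(P_{Z|V}\,\Big\|\,\prod_sP_{Z^s|V}\Big).$$

It is at most the divergence from any other conditional product law, and it does not increase when the components are processed separately. Appending a variable $v$ to $Z^s$ increases it by $\mathbb I(v;Z^{-s}|Z^s,V)$. For a finite variable $\theta$, the chain rule gives

$$\mathrm{TC}(Z|V)+\mathbb I(\theta;Z|V)=\mathrm{TC}(Z|V,\theta)+\sum_s\mathbb I(\theta;Z^s|V). \tag{2}$$

### B. System Model

Let $\mathbf X=[\mathbf x^1\cdots\mathbf x^S]$. The decoder seeks a *label* $\theta$ in a finite set $\Theta$ with $|\Theta|\ge2$. The main case is $\theta=\mathcal I$, with $|\Theta|=\binom NK$. Except in Section III-C, the pair $(\theta,\mathbf X)$ has an arbitrary known law. Define

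$$\Gamma:=\mathrm{TC}(\mathbf X|\theta),\qquad L:=\log(2S)+\log\log(2|\Theta|).$$

Thus $\Gamma=0$ means that the vectors are independent given $\theta$. They need not be centered or identically distributed, and the entries of one vector may be dependent. Amplitudes determined by $\theta$ are included.

***Definition 1***: Let $\nu$ be a law for a tuple of rows $\mathbf f=(\mathbf f^1,\dots,\mathbf f^S)$, with marginals $\nu_s$.

- A *coupled row* is a draw from $\nu$, of which sensor $s$ uses $\mathbf f^s$.
- A *private row* of sensor $s$ is a draw from $\nu_s$, used by that sensor alone.

Draws are independent of each other and of $(\theta,\mathbf X)$, and the decoder knows them. Given the rows and $(\theta,\mathbf X)$, the measurements are independent outputs of channels $W_s(\cdot|\mathbf f^s,\mathbf x^s)$. The ensemble is *Gaussian* if $\nu$ is a centered Gaussian law and the measurements follow (1) with $\sigma\ge0$.

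The *coupled model* has $M$ coupled rows. MMV is the case $\mathbf f^1=\dots=\mathbf f^S$. JSM-2 has $M$ private rows per sensor. We write $p_{\rm C}(M)$ and $p_{\rm J}(M)$ for their smallest failure probabilities, and $H_{\rm C}(M)$ and $H_{\rm J}(M)$ for their equivocations $H(\theta|\text{data})$. All four are nonincreasing in $M$.

The likelihood of any data is a product over the sensors. Hence, if $\Gamma=0$, the posterior law of $(\theta,\mathbf X)$ also has $\Gamma=0$.

### C. Row Projection Analysis for Gaussian Ensembles

Let $\mathbf G_m$ be a standard Gaussian matrix with $m$ rows and any fixed number of columns. For $m'>m$, let $\mathbf U$ be a uniformly random $m\times m'$ matrix with orthonormal rows, and define

$$T_{m,m'}f(\mathbf G):=\mathbb E_{\mathbf U}f(\mathbf U\mathbf G).$$

The first lemma says that an event of moderate probability can almost always be reached by projecting a slightly taller matrix.

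***Lemma 1***: There are absolute constants $C_0,c_0>0$ with the following property. Let $1\le r\le m$, $\rho=r/m$, $0<p\le1/2$ and $\mathbb P\{\mathbf G_m\in\mathcal A\}\ge p$. Then, for every integer $k$ with $C_0\rho^{-1}\log(1/p)\le k\le r$,

$$\mathbb P\big\{T_{m,m+r}1_{\mathcal A}(\mathbf G_{m+r})<(p/k)^{C_0k}\big\}\le e^{-c_0\rho k}. \tag{3}$$

*Proof*: See Appendix A.

The second lemma compares the models when only a bounded number of labels compete.

***Lemma 2***: For all $n\ge1$ and $\delta,\eta\in(0,1)$, there is $c>0$ with the following property. Let the ensemble be Gaussian, $\Gamma=0$ and $L\le cm$. Let $\mathcal L\subset\Theta$ be a fixed set of size at most $n$. For every decoder $d$ using $m$ coupled rows, there is a decoder $d'$ using $\lfloor(1+\delta)m\rfloor$ private rows per sensor such that

$$\mathbb P\{d'=\theta,\ \theta\in\mathcal L\}\ge\mathbb P\{d=\theta,\ \theta\in\mathcal L\}-\eta .$$

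*Proof*: See Appendix A.

## III. MAIN RESULTS

We first compare equivocations, then failure probabilities for random signals, and then failure probabilities for deterministic signals.

### A. Comparison for Arbitrary Ensembles

Let $\bar H_{\rm C}(\lambda)$ be the equivocation with a Poisson$(\lambda)$ number of coupled rows. Let $\bar H_{\rm J}(\lambda)$ be the equivocation when the sensors have independent Poisson$(\lambda)$ numbers of private rows.

For $t\in[0,1]$, let $D_t$ be the data from Poisson$(t\lambda)$ coupled rows and Poisson$((1-t)\lambda)$ private rows per sensor, all counts being independent. Let $v=(v^1,\dots,v^S)$ be the measurements from one further coupled row $\mathbf f$.

**Theorem 1**: For every model in Definition 1 and every $\lambda>0$,

$$\bar H_{\rm J}(\lambda)\le\bar H_{\rm C}(\lambda)+\Gamma. \tag{4}$$

If $\Gamma=0$, then

$$\bar H_{\rm C}(\lambda)-\bar H_{\rm J}(\lambda)=\lambda\int_0^1\mathrm{TC}(v\,|\,\mathbf f,D_t)\,dt. \tag{5}$$

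*Proof*: Assume $\Gamma<\infty$. Consider $k_0$ coupled rows and $k_s$ private rows for sensor $s$. Let $R$ denote all the rows and $Y^s$ all the measurements of sensor $s$. Put

$$g(k_0,\dots,k_S):=\mathrm{TC}(Y|R).$$

By data processing and (2), $0\le g\le\mathrm{TC}(\mathbf X)\le\Gamma+S\log|\Theta|$.

Let $\Delta_sg$ be the increment of $g$ when $k_s$ increases by one. Appending the new measurements one at a time gives

$$\Delta_0g=\sum_s\mathbb I(v^s;Y^{-s},v^1,\dots,v^{s-1}\,|\,Y^s,R,\mathbf f).$$

For $s\ge1$,

$$\Delta_sg=\mathbb I(v^s;Y^{-s}\,|\,Y^s,R,\mathbf f),$$

because, given $\mathbf f^s$, the other components of $\mathbf f$ are independent of $(v^s,Y,R)$. The chain rule now yields

$$\Delta_0g-\sum_{s\ge1}\Delta_sg=\mathrm{TC}(v\,|\,Y,R,\mathbf f)\ge0 .$$

Let $G(t)$ be the mean of $g$ under the Poisson counts of $D_t$. Since $g$ is bounded, we may differentiate the Poisson probabilities term by term, and

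$$G'(t)=\lambda\,\mathbb E\Big[\Delta_0g-\sum_{s\ge1}\Delta_sg\Big]=\lambda\,\mathrm{TC}(v\,|\,\mathbf f,D_t)\ge 0.$$

Finally, (2) gives

$$H(\theta|Y,R)=H(\theta)-\sum_s\mathbb I(\theta;Y^s|R)+g-\mathrm{TC}(Y|R,\theta).$$

The mean of the sum does not depend on $t$, since sensor $s$ always has a Poisson$(\lambda)$ number of rows with law $\nu_s$. The last total correlation lies in $[0,\Gamma]$. Comparing $t=0$ with $t=1$ proves (4) and (5). ∎

***Corollary 1***: For integers $1\le r\le M$,

$$H_{\rm J}(M+2r)\le H_{\rm C}(M)+\Gamma+(S+1)e^{-r^2/(6M)}\log|\Theta|. \tag{6}$$

*Proof*: Take $\lambda=M+r$. By the Chernoff bound, a Poisson$(\lambda)$ variable falls below $M$ with probability at most $\beta:=e^{-r^2/(6M)}$. It exceeds $M+2r$ with probability at most $\beta$. Hence

$$\bar H_{\rm C}(\lambda)\le H_{\rm C}(M)+\beta\log|\Theta|,\qquad \bar H_{\rm J}(\lambda)\ge H_{\rm J}(M+2r)-S\beta\log|\Theta|.$$

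Now apply (4). ∎

For Bernoulli sampling masks, such as variable density masks in MRI, no extra measurements are needed.

***Corollary 2***: Fix finitely many rows, and let a mask retain row $\omega$ independently with probability $q_\omega$. If $\Gamma=0$, independent masks for the $S$ sensors give an equivocation no larger than that of one common mask.

*Proof*: Include in $\mathbf x^s$ its noisy measurement for every row. Then $\Gamma$ remains zero, and a repeated row gives no new information. Apply (4) with row $\omega$ drawn at Poisson rate $-\log(1-q_\omega)$. The case $q_\omega=1$ follows by continuity. ∎

### B. Comparison of Failure Probabilities for Gaussian Ensembles

Fano's inequality converts (6) into a statement on failure probabilities, but it loses a factor $\log|\Theta|$. Lemma 1 removes this loss and allows us to transfer lists of bounded size.

***Lemma 3***: For all $n\ge1$ and $\delta,\eta\in(0,1)$, there are $n'$ and $c>0$ with the following property. Let the ensemble be Gaussian, $\Gamma=0$ and $L\le cm$. Let $\mathcal L$ be a list of at most $n$ labels computed from $m$ coupled rows. Then there is a list $\mathcal L'$ of at most $n'$ labels, computed from $\lfloor(1+\delta)m\rfloor$ private rows per sensor applied to the same signals, such that

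$$\mathbb P\{\theta\in\mathcal L,\ \theta\notin\mathcal L'\}\le\eta .$$

*Proof*: See Appendix A.

**Theorem 2**: For every $\delta\in(0,1)$, there is $c(\delta)>0$ with the following property. If the ensemble is Gaussian, $\Gamma=0$ and $L\le c(\delta)M$, then

$$p_{\rm J}\big(\lfloor(1+\delta)M\rfloor\big)\le p_{\rm C}(M)+\delta. \tag{7}$$

*Proof*: We replace coupled rows by private rows one block at a time. At each step, the other blocks supply a short list of labels. Set

$$B=\lceil4/\delta\rceil,\qquad m=\lceil M/B\rceil,\qquad m'=\lfloor(1+\delta/4)m\rfloor,\qquad\eta=\delta/(2B+1).$$

Let $C_0,\dots,C_B$ be blocks of data, each from $m$ coupled rows. Let $P_0,\dots,P_B$ be blocks of data, each from $m'$ private rows per sensor. All the blocks measure the same $\mathbf X$. For $0\le i\le B$, define

$$R_i:=(P_0,\dots,P_{i-1},C_{i+1},\dots,C_B).$$

Thus $R_{i+1}$ is obtained from $R_i$ by replacing $C_{i+1}$ with $P_i$. Also, $(R_i,P_i)$ and $(R_{i+1},C_{i+1})$ are the same data.

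We first construct the lists. Since $R_0$ contains at least $M$ coupled rows, it determines a list $\mathcal L_0$ of size one with $\mathbb P\{\theta\in\mathcal L_0\}\ge1-p_{\rm C}(M)$.

Suppose that $\mathcal L_i$ is a function of $R_i$ and has size at most $n_i$. Condition on the blocks common to $R_i$ and $R_{i+1}$. The posterior has $\Gamma=0$, so Lemma 3 applies to it, with $\delta/4$ in place of $\delta$. We obtain a function $\mathcal L_{i+1}$ of $R_{i+1}$, of size at most $n_{i+1}$, such that

$$\mathbb P\{\theta\in\mathcal L_i,\ \theta\notin\mathcal L_{i+1}\}\le\eta. \tag{8}$$

The numbers $n_0,\dots,n_B$ depend only on $\delta$. Hence a single choice of $c(\delta)$ permits every use of Lemmas 2 and 3 in this proof.

Next define

$$a_i:=\max_d\mathbb P\{d(R_i,C_i)=\theta,\ \theta\in\mathcal L_i\},$$

so that $a_0\ge1-p_{\rm C}(M)$. Given $R_i$, the list $\mathcal L_i$ is fixed. Applying Lemma 2 to the posterior given $R_i$ yields a decoder $d_i$ with

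$$\mathbb P\{d_i(R_i,P_i)=\theta,\ \theta\in\mathcal L_i\}\ge a_i-\eta. \tag{9}$$

For $i<B$, (8) and (9) give $a_{i+1}\ge a_i-2\eta$. For $i=B$, the decoder in (9) uses only $P_0,\dots,P_B$. It succeeds with probability at least

$$a_0-(2B+1)\eta\ge1-p_{\rm C}(M)-\delta .$$

Its number of rows per sensor is $(B+1)m'\le(1+\delta/4)^2(M+B)$. Since $M\ge(\log2)/c(\delta)$, this is at most $(1+\delta)M$ when $c(\delta)$ is small enough. ∎

***Corollary 3***: Fix a product law for $\mathbf X$ for each $\theta\in\Theta$. For a Gaussian ensemble with $L\le c(\delta)M$, inequality (7) also holds for the minimax failure probabilities over $\theta$, with randomized decoders.

*Proof*: For a finite parameter set, the minimax risk is the supremum of the Bayes risks. Theorem 2 holds for every prior with the same constant. ∎

Corollary 3 covers worst-case supports. Taking $\theta=\mathbf X$, it also covers exact recovery from a finite class of deterministic signals.

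### C. Comparison for Deterministic Signals

We now let $\mathbf X$ be an unknown deterministic matrix with exactly $K<N$ nonzero rows, indexed by $\mathcal I$. The sensing matrices have i.i.d. $\mathcal N(0,1)$ entries. For an MMV decoder $d$, let $\bar p(d;\mathbf X)$ be its failure probability averaged over all permutations of the rows of $\mathbf X$.

**Theorem 3**: Let $b,j$ be positive integers with $b$ dividing $M$. Let $\kappa=j/b$, $t>0$ and

$$M'\ge\big(\sqrt{(1+\kappa)M}+2\sqrt K+2t\big)^2. \tag{10}$$

For every MMV decoder $d$ with $M$ rows, there is a randomized JSM-2 decoder $d'$ with $M'$ rows such that, for every $\mathbf X$ and every $\sigma\ge0$,

$$\mathbb P\{d'\ne\mathcal I\}\le(b+j)\,\bar p(d;\mathbf X)+(S+1)e^{-t^2/2}+\sum_{\ell=1}^K\binom K\ell\binom{N-K+\ell}{\ell}^{-\kappa}. \tag{11}$$

*Proof*: At each call of $d$, permute the columns at random and undo the permutation on the output. The resulting decoder is permutation equivariant and fails at $\mathbf X$ with probability $\bar p(d;\mathbf X)$.

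The decoder $d'$ draws its own standard Gaussian matrix $\mathbf F$ of size $M_1\times N$, where $M_1=(1+\kappa)M$. Call a set $\mathcal J$ of size $K$ *feasible* if

$$\mathbf E^s:=(\mathbf F^s_{\mathcal J})^T\mathbf F^s_{\mathcal J}-\mathbf F_{\mathcal J}^T\mathbf F_{\mathcal J}\succeq0\quad\text{for every }s.$$

By (10), $M'\ge M_1+K$. For feasible $\mathcal J$, stack $\mathbf F_{\mathcal J}$, $(\mathbf E^s)^{1/2}$ and zero rows into an $M'\times K$ matrix. It has the same Gram matrix as $\mathbf F^s_{\mathcal J}$, so it equals $\mathbf O^s\mathbf F^s_{\mathcal J}$ for some orthogonal $\mathbf O^s$. The first $M_1$ rows of $\mathbf O^s$ form a matrix $\mathbf U^s$ with

$$\mathbf U^s(\mathbf U^s)^T=\mathbf I,\qquad\mathbf U^s\mathbf F^s_{\mathcal J}=\mathbf F_{\mathcal J}.$$

We choose $\mathbf U^s$ as a function of $(\mathbf F^s_{\mathcal J},\mathbf F_{\mathcal J})$ only. These projections make all the sensing matrices agree on $\mathcal J$.

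Divide the $M_1$ rows of $(\mathbf F,\mathbf U^1\mathbf y^1,\dots,\mathbf U^S\mathbf y^S)$ into $b+j$ equal blocks arranged in a cycle. Run $d$ on each of the $b+j$ windows of $b$ consecutive blocks. Accept $\mathcal J$ if it is feasible and every run returns $\mathcal J$. The decoder $d'$ outputs an accepted set if there is one.

To analyze this, fix $\mathcal J$ and put $\mathcal A=\mathcal I\cap\mathcal J$ and $\ell=K-|\mathcal A|$. When $\mathcal J$ is feasible,

$$\mathbf U^s\mathbf y^s=\mathbf F_{\mathcal A}\mathbf x^s_{\mathcal A}+\mathbf U^s\big(\mathbf F^s_{\mathcal I\setminus\mathcal J}\mathbf x^s_{\mathcal I\setminus\mathcal J}+\mathbf n^s\big). \tag{12}$$

When $\mathcal J$ is not feasible, define auxiliary data by the right side of (12), with any fixed $\mathbf U^s$ having orthonormal rows. The last terms in (12) are then independent across $s$ and independent of $\mathbf F$. Their entries are i.i.d. Gaussian with variance $\sigma^2+\|\mathbf x^s_{\mathcal I\setminus\mathcal J}\|^2$.

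If $\mathcal J=\mathcal I$, these are exactly MMV data. The singular values of an $m\times K$ standard Gaussian matrix satisfy $s_{\max}\le\sqrt m+\sqrt K+t$ and, for $m\ge K$, $s_{\min}\ge\sqrt m-\sqrt K-t$. Each bound fails with probability at most $e^{-t^2/2}$ [14]. By (10), $\mathcal I$ is infeasible with probability at most $(S+1)e^{-t^2/2}$. The first two terms of (11) thus bound the probability of rejecting $\mathcal I$.

If $\ell\ge1$, the law of the data is invariant under permutations of the columns outside $\mathcal A$. All sets of size $K$ containing $\mathcal A$ are then equally likely outputs. So one run returns $\mathcal J$ with probability at most

$$\beta_\ell:=\binom{N-K+\ell}{\ell}^{-1}.$$

Let $g_w\in[0,1]$ be the probability that run $w$ returns $\mathcal J$, given its window. The blocks are independent, and each belongs to $b$ windows. In this situation, Finner's generalized Hölder inequality [15] gives

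$$\mathbb E\prod_wg_w\le\prod_w(\mathbb Eg_w^b)^{1/b}\le\beta_\ell^{1+\kappa}.$$

At most $\binom K\ell\beta_\ell^{-1}$ sets $\mathcal J$ have a given $\ell$. A union bound gives the last term of (11). ∎

***Corollary 4***: Let $N\to\infty$ and $\log(2S)=o(M)$. Consider any class of signals closed under permutations of the rows of $\mathbf X$. Suppose that MMV with $M$ rows is reliable, meaning that its failure probability vanishes uniformly over the class. Then JSM-2 is reliable with:

1. $(1+o(1))M$ rows, if $K=N^{o(1)}$ and $K=o(M)$;
2. $(1+\kappa+o(1))M$ rows, if $K=o(N^\kappa)$ for a fixed rational $\kappa\in(0,1]$ and $K=o(M)$;
3. $8(M+K)$ rows, if $K\le N/2$.

*Proof*: Round $M$ up to a multiple of $b$. Choose $t^2=o(M)$ with $t^2-2\log(2S)\to\infty$.

For $\kappa\le1$, the $\ell$th summand in (11) is at most $(eK/(N-K)^\kappa)^\ell$. This proves 2). Letting $\kappa$ tend to zero sufficiently slowly proves 1).

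For 3), take $b=1$ and $j=2$. The sum is at most $\sum_{\ell\ge1}\beta_\ell=1/(N-K-1)$, and $(\sqrt{3M}+2\sqrt K)^2\le7(M+K)$. ∎

### D. Necessity of the Assumptions

In the following propositions, the coupled model is MMV and the noise is Gaussian. The proofs are in Appendix B.

***Proposition 1***: Let $S=2$, $K\ge2$ and $N/K\to\infty$. There are dependent amplitudes for which, with Gaussian matrices and $\theta=\mathcal I$, we have $p_{\rm C}(1)\to0$ and $p_{\rm J}(\lfloor K/2\rfloor)\to1$.

Thus Theorem 2 needs an assumption on the dependence, and Theorem 3 needs an overhead of order $K$.

***Proposition 2***: There are problems with non-Gaussian rows, $\theta=\mathcal I$, $\Gamma=0$ and $L=O(\log M)$, for which $p_{\rm C}(M)\to0$ and $p_{\rm J}(\lfloor M\sqrt{\log M}/4\rfloor)\to1$.

***Proposition 3***: For every $a>0$, there are $\delta>0$ and Gaussian problems with $\theta=\mathbf X$ and $S=\lceil e^{aM}\rceil$, for which $p_{\rm C}(M)\to0$ and $p_{\rm J}(\lfloor(1+\delta)M\rfloor)\to1$.

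## IV. RELATIONS TO EXISTING INFORMATION THEORETIC RESULTS

### A. Relation to the Comparison in [7]

Formula (5) makes the correlation argument of Park *et al.* exact. The loss of MMV is the accumulated total correlation among the measurements that share a row, conditioned on the other data. Their signal class, defined by a lower bound on the nonzero magnitudes, is covered by Corollary 4. Part 1) of that corollary includes the regime of [5], where $K$ and $S$ are fixed.

The gain of JSM-2 is at most a factor $S$. Indeed, MMV with $SM$ rows simulates JSM-2 with $M$ rows by assigning disjoint rows to the sensors.

Every intermediate gain occurs. Take $K=1$, fixed $S\ge2$ and identical amplitudes with signal to noise ratio $\gamma$. MMV is then a single vector problem with ratio $S\gamma$, while JSM-2 is a single vector problem with $SM$ rows. By [5], the ratio of the JSM-2 threshold to the MMV threshold tends to

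$$\frac{\log(1+S\gamma)}{S\log(1+\gamma)},$$

which takes every value in $(1/S,1)$. The leading constant one in Theorem 2 therefore cannot be reduced.

### B. Relation to Earlier Proof Techniques

Interpolation between Poisson models is a standard method for infinitely divisible laws [16] and sparse graph codes [17]. Theorem 1 applies it to the total correlation. It is consistent with [13] because the numbers of observations here are Poisson.

Lemma 1 plays the role of the blowing-up lemma [18]. Its use to sharpen Fano's inequality follows the idea of Liu, van Handel and Verdú [19]. Our smoothing operation projects rows and adds no noise, so the bounds are independent of the signal to noise ratio. Klartag and Regev [20] analyzed a related averaging over subspaces by comparing its spectrum with that of a noise operator.

## V. CONCLUSIONS

We have compared MMV and JSM-2 without computing the threshold of either model. For Gaussian matrices and vectors that are independent given the support, JSM-2 asymptotically matches or improves the entire failure probability curve of MMV, provided that $L=o(M)$. An equivocation inequality holds for all ensembles with i.i.d. rows, and a reduction between decoders handles deterministic signals.

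The deterministic comparison is not shown to be sharp when $K$ is a power of $N$ or is comparable to $M$. In particular, we do not know whether the factor $1+\kappa$ in Corollary 4 can be replaced by one.

## APPENDIX A
### PROOF OF LEMMAS 1, 2 AND 3

We use two published results.

***Invariant tensors [21], [22]***: The tensors in $(\mathbb R^m)^{\otimes2h}$ fixed by the orthogonal group are spanned by the tensors $\xi_\pi^{(m)}$. Here $\pi$ is a pairing of the $2h$ positions, and $\xi^{(m)}_\pi$ is the product of Kronecker deltas over its pairs. The Gram matrix of these tensors is

$$\sum_\mu c_\mu(m)\mathbf P_\mu,\qquad c_\mu(m)=\prod_{(i,j)\in\mu}(m+2j-1-i).$$

The sum is over Young diagrams with $h$ boxes, and $(i,j)$ is the box in row $i$ and column $j$. The $\mathbf P_\mu$ are mutually orthogonal projections that do not depend on $m$.

***Borell's theorem [23]***: Let $\mathbf G,\mathbf G'$ be standard Gaussian vectors with correlation $\tau\in[0,1]$. Among sets $\mathcal A$ of a given Gaussian measure, a half-space maximizes $\mathbb P\{\mathbf G\in\mathcal A,\ \mathbf G'\in\mathcal A\}$.

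*Proof of Lemma 1*: We bound the spectrum of $T=T_{m,m'}$, deduce that one application enlarges a set, and iterate.

*Step 1.* Write $f=\sum_jf_j$ for the Hermite expansion of a square integrable function. The substitution $\mathbf G\mapsto\mathbf U\mathbf G$ acts on the coefficient tensor of $f_j$ by $(\mathbf U^T)^{\otimes j}$ in the row indices. Hence $T$ preserves Hermite degree, and

$$\|Tf_j\|_2\le\|\mathbb E\,\mathbf U^{\otimes j}\|\,\|f_j\|_2 .$$

The operator $\mathbb E\,\mathbf U^{\otimes j}$ projects onto the invariant tensors in dimension $m'$ and then restricts to the first $m$ coordinates. It vanishes for odd $j$. For $j=2h$, it sends $\xi_\pi^{(m')}$ to $\xi_\pi^{(m)}$.

If $\mu$ has more than $m$ rows, then $c_\mu(m)=0$. Otherwise all its factors are positive, and its $u$th box in reading order satisfies $2j-1-i\le2(u-1)$. Comparing the two Gram matrices gives

$$\|\mathbb E\,\mathbf U^{\otimes2h}\|^2\le\prod_{u=0}^{h-1}\frac{m+2u}{m'+2u}=\mathbb E\,V^h,\qquad V\sim\mathrm{Beta}\Big(\frac m2,\frac{m'-m}2\Big).$$

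Therefore

$$\|Tf\|_2^2\le\mathbb E\sum_jV^{j/2}\|f_j\|_2^2. \tag{13}$$

*Step 2.* Suppose that $\vartheta>0$, $\vartheta^2\le(m'-m)/(2m')$, $|a|\le1/\vartheta$ and $\mathbb P\{\mathbf G_m\in\mathcal A\}\ge\Phi(a)\ge p$. We claim that

$$\mathbb P\{T1_{\mathcal A}\ge p\vartheta/360\}\ge\Phi(a+\vartheta/360). \tag{14}$$

Shrink $\mathcal A$ so that its measure equals $\Phi(a)$, and put $z=T1_{\mathcal A}$. For $f=1_{\mathcal A}$, the sum in (13) is the probability in Borell's theorem with $\tau=\sqrt V$. The standard integral formula for the bivariate Gaussian distribution gives

$$\mathbb E[z(1-z)]\ge\mathbb E\,\frac1{2\pi}\int_0^{\arccos\sqrt V}\exp\Big(-\frac{a^2}{2}\big(1+\tan^2(u/2)\big)\Big)du .$$

The variable $1-V$ has mean $(m'-m)/m'$, and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, with probability at least $1/12$,

$$\arccos\sqrt V\ge\sqrt{1-V}\ge\vartheta.$$

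For $u\le\vartheta$ we have $a^2\tan^2(u/2)\le1$. It follows that

$$\mathbb E[z(1-z)]\ge\vartheta\varphi(a)/60 .$$

For $z\in[0,1]$ and $0<\zeta\le1/3$,

$$1\{z\ge\zeta\}\ge z+z(1-z)-3\zeta(1-z).$$

Take $\zeta=p\vartheta/360$, and use $\mathbb Ez=\Phi(a)$ and $\varphi(a)\ge\Phi(a)(1-\Phi(a))$. We obtain

$$\mathbb P\{z\ge\zeta\}\ge\Phi(a)+\vartheta\varphi(a)/120 .$$

Since $\varphi(a+u)\le e\varphi(a)$ for $0\le u\le\vartheta$, this proves (14).

*Step 3.* Add the $r$ rows in $k$ groups, each of size at least $r/(2k)$. At every stage we may use $\vartheta=\sqrt{\rho/(8k)}$. Put

$$a_i=\Phi^{-1}(p)+i\vartheta/360 .$$

For large $C_0$, the assumption on $k$ gives $|a_0|\le\sqrt{2\log(1/p)}\le k\vartheta/720$. Since $k\vartheta^2\le1/8$, we have $|a_i|\le1/\vartheta$ for all $i\le k$.

Starting from $\mathcal A_0=\mathcal A$, (14) produces sets $\mathcal A_i$ of measure at least $\Phi(a_i)$ with $T1_{\mathcal A_{i-1}}\ge\zeta1_{\mathcal A_i}$. A product of independent uniform row projections is again uniform. Hence

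$$T_{m,m+r}1_{\mathcal A}\ge\zeta^k1_{\mathcal A_k}.$$

Finally, $a_k\ge k\vartheta/720$, so $1-\Phi(a_k)\le e^{-c_0\rho k}$. Also $\rho\ge1/k$, so $\zeta\ge p/(1080k)\ge(p/k)^{C_0}$. This proves (3). ∎

*Proof of Lemma 2*: By conditioning on $\theta\in\mathcal L$, we may assume $|\Theta|\le n$. For a fixed matrix $\mathbf F$ and a prior $\pi$ on $\Theta$, let $w_s(\mathbf F,\pi)$ be the optimal success probability based on $\mathbf F\mathbf x^s+\mathbf n^s$ alone. It is 1-Lipschitz in $\pi$ for the $\ell_1$ norm. By data processing,

$$w_s(\mathbf U\mathbf F,\pi)\le w_s(\mathbf F,\pi) \tag{15}$$

whenever $\mathbf U$ has orthonormal rows.

Fix $s$ and $\pi$, and let $r=\lfloor\delta m/2\rfloor$. For $i=0,1,2$, let $Z_i$ be the value of $w_s$ at a random matrix with $m+ir$ rows of law $\nu_s$. Such a matrix is a standard Gaussian matrix multiplied on the right by a fixed matrix.

Apply Lemma 1 with $k=r$, together with (15). For a small absolute $c_1>0$ and $\beta=e^{-c_1\delta^2m}<1/2$, it shows the following for $i=0,1$: if $Z_i$ lies in an upper half-line with probability at least $\beta$, then $Z_{i+1}$ lies in it with probability at least $1-\beta$. For a median $z_*$ of $Z_1$, we conclude that

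$$\mathbb P\{Z_0>z_*\}\le\beta,\qquad\mathbb P\{Z_2<z_*\}\le\beta .$$

Let $\mathbf F^s$ be the coupled matrices, and let $\tilde{\mathbf F}^s$ be private matrices with $m+2r$ rows. Take a union bound over $s$ and over a net of priors with mesh $\eta/(4S)$ and size at most $(12S/\eta)^n$. If $c$ is small, then with probability at least $1-\eta/2$,

$$w_s(\tilde{\mathbf F}^s,\pi)\ge w_s(\mathbf F^s,\pi)-\eta/(2S)\quad\text{for all }s\text{ and }\pi. \tag{16}$$

Fix matrices satisfying (16), and replace $\mathbf F^s$ by $\tilde{\mathbf F}^s$ one sensor at a time. The measurements of the other sensors produce a posterior $\pi$ on $\Theta$. Since $\Gamma=0$, they do not change the law of $\mathbf x^s$ given $\theta$. The overall success probability is therefore the mean of $w_s(\cdot,\pi)$, and each replacement reduces it by at most $\eta/(2S)$. Averaging over the matrices completes the proof. ∎

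*Proof of Lemma 3*: Let $p=\eta/2$ and

$$\mathcal G:=\big\{(\theta,\mathbf X):\ \mathbb P\{\theta\in\mathcal L\,|\,\theta,\mathbf X\}\ge p\big\}.$$

The event that $\theta\in\mathcal L$ and $\mathcal G$ fails has probability at most $p$. If $\mathbb P\{\mathcal G\}\le p$, any list $\mathcal L'$ works.

Otherwise, condition the law of $(\theta,\mathbf X)$ on $\mathcal G$, and mark the resulting quantities by a tilde. The new law has divergence $\log(1/\mathbb P\{\mathcal G\})$ from the original one, which is a product given $\theta$. Hence

$$\tilde\Gamma\le\log(1/p). \tag{17}$$

Let $r=\lfloor\delta m/3\rfloor$, so that $\rho=r/m\ge\delta/4$ for small $c$. Let $\mathbf D$ be the data matrix from $m+r$ coupled rows. Each row of $\mathbf D$ lists a tuple $\mathbf f$ and its $S$ measurements. Given $(\theta,\mathbf X)$, these rows are i.i.d. centered Gaussian vectors, so $\mathbf D$ is a standard Gaussian matrix multiplied on the right by a fixed matrix. Define

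$$q(\theta'|\mathbf D):=\mathbb P_{\mathbf U}\{\theta'\in\mathcal L(\mathbf U\mathbf D)\},\qquad Z:=-\log q(\theta|\mathbf D).$$

Put $u_k=C_0k\log(k/p)$ and $k_0=\lceil4C_0\delta^{-1}\log(1/p)\rceil$. For small $c$, we have $k_0\le r$. Lemma 1, applied for each $(\theta,\mathbf X)\in\mathcal G$, gives

$$\tilde{\mathbb P}\{Z>u_k\}\le e^{-c_0\delta k/4},\qquad k_0\le k\le r .$$

The weights $q(\theta'|\mathbf D)/(2n)+1/(2|\Theta|)$ sum to at most one. Bounding the entropy by the cross entropy yields

$$\tilde H_{\rm C}(m+r)\le\log(2n)+u_{k_0}+\sum_{k\ge k_0}u_{k+1}e^{-c_0\delta k/4}+e^{-c_0\delta r/4}\log|\Theta| .$$

Since $L\le cm$, the last term is at most one for small $c$. The other terms depend only on $n$, $\delta$ and $\eta$. By (17) and Corollary 1, we get $\tilde H_{\rm J}(m+3r)\le h$ for a constant $h=h(n,\delta,\eta)>0$.

Let $\mathcal L'$ consist of the labels whose posterior probability under $\tilde{\mathbb P}$, given the private data, is at least $e^{-h/p}$. Its size is at most $n'=e^{h/p}$. Markov's inequality gives $\tilde{\mathbb P}\{\theta\notin\mathcal L'\}\le p$. Hence $\mathbb P\{\theta\in\mathcal L,\ \theta\notin\mathcal L'\}\le2p=\eta$. ∎

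## APPENDIX B
### PROOF OF PROPOSITIONS 1, 2 AND 3

Throughout, $\sigma=1$.

*Proof of Proposition 1*: Let $\mathcal I$ be uniform, and let $\mathbf g$ be standard Gaussian on $\mathcal I$ and zero elsewhere. Set

$$\mathbf x^1=\Lambda^2\mathbf g,\qquad\mathbf x^2=\mathbf x^1+\Lambda\mathbf 1_{\mathcal I}.$$

Fix $N$ and $K$, and let $\Lambda\to\infty$. With one common row $\mathbf f$, the quantity $(y^2-y^1)/\Lambda$ converges to $\sum_{i\in\mathcal I}f(i)$. These subset sums are almost surely distinct, so $p_{\rm C}(1)\to0$.

For JSM-2 with $2M\le K$, stack $\mathbf F^1$ and $\mathbf F^2$ into a matrix $\mathbf A$. Given $(\mathbf A,\mathcal I)$, the measurements divided by $\Lambda^2$ converge in total variation to $\mathbf z=\mathbf A\mathbf g$. The Gaussian entropy bound gives

$$\mathbb I(\mathcal I;\mathbf z|\mathbf A)\le M\log K-\tfrac12\mathbb E\log\det(\mathbf A_{\mathcal I}\mathbf A_{\mathcal I}^T).$$

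The determinant is a product of chi-square variables with $K,K-1,\dots,K-2M+1$ degrees of freedom, and $\mathbb E\log\chi_k^2\ge\log(k/4)$. The right side is therefore at most

$$\tfrac12\sum_{k=1}^K\log(4K/k)\le1.2K.$$

By Fano's inequality, the limiting success probability is at most $2/\log(N/K)$. It remains to choose $\Lambda$ large enough for each $(N,K)$. ∎

*Proof of Proposition 2*: Let $S=K=M$, $N=2K$ and $b=\sqrt{\log M}$. The support contains one independent uniform index from each pair $\{2s-1,2s\}$. The vector $\mathbf x^s$ equals $\Lambda$ at the chosen index of pair $s$, and $1/\Lambda$ at the other indices of the support. A row equals $(1,0,1,0,\dots)$ with probability $b/M$ and is zero otherwise.

As $\Lambda\to\infty$, a nonzero row tells sensor $s$ the choice in pair $s$ and nothing else. In this limit, $p_{\rm C}(M)\le e^{-b}$. For $M'\le Mb/4$ and large $M$,

$$1-p_{\rm J}(M')=\Big(1-\tfrac12(1-b/M)^{M'}\Big)^M\le e^{-\sqrt M/2}.$$

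Again we choose $\Lambda$ large enough for each $M$. ∎

*Proof of Proposition 3*: Let the support be one known index, and let its amplitudes be independent and uniform on $\{\pm\Lambda\}$. Choose $\Lambda$ and $\delta>0$ such that

$$(1+\delta)\log(1+\Lambda^2)<2a<\Lambda^2 .$$

A sensor whose active column is $\mathbf c$ decodes its sign incorrectly with probability $\Phi(-\Lambda\|\mathbf c\|)$. In MMV, $\|\mathbf c\|^2/M\to1$ in probability, and a union bound over the sensors gives $p_{\rm C}(M)\to0$.

In JSM-2 with $M'=\lfloor(1+\delta)M\rfloor$ rows, the sign errors are independent. Each has probability

$$\mathbb E\,\Phi(-\Lambda\|\mathbf c\|)=(1+\Lambda^2)^{-M'/2}e^{o(M)}.$$

This probability multiplied by $S$ tends to infinity, so $p_{\rm J}(M')\to1$. ∎
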